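\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{question}[definition]{Question}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cb}{\overline{C}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\ord}{ord}

\title{The length of terminating runs of Nielsen transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An extended word equation, in the sense of Przybocki and Barrett, is a constant-free word equation with an order on the boundaries of its variable instances. We ask how long Nielsen transformations can run on a coherent extended word equation on which they cannot run forever. For equations of size at most $N$, the answer is $\Theta(N \cdot 4^{N/5})$ steps. The bound comes from concavity: such an equation is terminating if and only if the largest number of distinct letters in a solution is a superadditive function of the lengths of the variables. We also prove that deciding termination is coNP-complete, and that it takes polynomial time when the order imposes a bounded number of independent length equations, as it does for every staggered equation.
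\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{word equation}, in this paper, is a pair $(U_1,U_2)$ of words over a set $\X$ of variables, without constants. A \emph{solution} is a homomorphism $S$ from $\X^*$ to a free monoid with $S(U_1)=S(U_2)$. Once the lengths of the words $S(X)$ are fixed, the equation forces certain positions to carry the same letter, and so limits how many different letters a solution can use.

\begin{example}
A solution of $(XY,YX)$ with $|S(X)|=6$ and $|S(Y)|=4$ uses at most two letters, as in $S(X)=\mathtt{ababab}$ and $S(Y)=\mathtt{abab}$. With lengths $7$ and $4$, it can use only one.
\end{example}

Satisfiability of word equations with constants is decidable by Makanin's theorem~\cite{makanin}, but it has recently been shown to become undecidable when length constraints are added~\cite{gambhir}. String solvers commonly rely on Nielsen transformations, which compare the first variables of the two sides and cancel the shorter one. To study when this stops, Przybocki and Barrett~\cite{pb} introduced \emph{extended word equations}, which record the relative order of the ends of all variable instances. They showed that a coherent extended word equation of size $N$ whose \emph{cut graph} is acyclic terminates within $2^N$ steps. They also showed that acyclicity is necessary for termination in the \emph{hereditarily staggered} case, although not in general.

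Their bound comes from counting walks in an acyclic graph, so it says nothing about the other terminating equations. This suggests a busy beaver question: \emph{if all we know about an equation is that it terminates, how long can a run be?} The equation can grow during a run, and later steps can compare lengths that the original order says nothing about, so it is not evident that even an elementary bound exists.

Theorem~\ref{thm-length} answers the question up to a constant factor. Among terminating coherent extended word equations of size at most $N$, the longest run has $\Theta(N\cdot 4^{N/5})$ steps. Since $4^{1/5}<1.32$, this asymptotically improves the bound $2^N$ even for acyclic cut graphs. Theorem~\ref{thm-conp} shows that termination is coNP-complete; its decidability was conjectured in~\cite[Section~9]{pb}. So unless $\mathrm{P}=\mathrm{NP}$, no efficiently testable refinement of acyclicity characterizes termination. In contrast, Theorem~\ref{thm-poly} gives a polynomial-time test whenever the order imposes a bounded number of independent length equations. This covers all staggered equations, with no hereditary assumption.

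These results rest on Theorem~\ref{thm-concave}, which says that an equation terminates exactly when the largest number of letters in a solution is superadditive in the lengths. To prove it, we extract from a single run a concave function, the \emph{potential}, which does not depend on the run and which counts letters when the equation terminates.

Several ingredients come from earlier work. Section~\ref{sec-orbits} adapts the classical theory of principal solutions (see~\cite[Chapter~9]{lothaire} and~\cite[Section~2]{hz}). The encoding of word equations as linear equations over polynomials is due to Saarela~\cite{saarela} and is a form of Fox's calculus~\cite{fox}. Saarela, and then Holub and \v{Z}emli\v{c}ka~\cite{hz}, used the resulting determinants to bound independent systems of equations. Reading a convex function off a Newton polytope is familiar from McMullen's Alexander norm~\cite{mcmullen}. Extreme rays and orbit counting play roles here like their roles in normal surface theory~\cite{aht}. Related quantitative results concern smallest solutions or shortest paths, such as the bounds on the exponent of periodicity in~\cite{kp} and on the diameter of certain Nielsen graphs in~\cite{yonemoto}, whereas we must control every run.

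\section{Preliminaries}

We recall the model of~\cite{pb}. Write $U_i=U_{i,1}U_{i,2}\cdots$ with $U_{i,j}\in\X$. The pair $(i,j)$ names both a variable \emph{instance} and the \emph{boundary} at its right end. We also count the left ends $(1,0)$ and $(2,0)$ as boundaries. A vector $L\in\mathbb{R}^\X$ is extended additively to words, and we put
\[
L(i,j)=L(U_{i,1}\cdots U_{i,j}).
\]
A positive vector with $L(U_1)=L(U_2)$ \emph{induces} an order on boundaries, in which $a<b$ when $L(a)<L(b)$ and $a\approx b$ when $L(a)=L(b)$. We write $a\lesssim b$ if either holds. A \emph{coherent extended word equation} is a triple $(U_1,U_2,<)$ in which $<$ is induced by some positive integer vector. A \emph{tie} is a relation $(1,j)\approx(2,j')$ with $j,j'\ge1$. The equation is \emph{staggered} if its only tie is between the right ends of $U_1$ and $U_2$.

Suppose that the two sides begin with $X=U_{1,1}$ and $Y=U_{2,1}$. Let $T$ be the following substitution, which fixes all other variables:
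\begin{enumerate}[label=\Roman*.]
\item $Y\mapsto X$, if $(1,1)\approx(2,1)$;
\item $X\mapsto YX$, if $(1,1)>(2,1)$;
\item $Y\mapsto XY$, if $(1,1)<(2,1)$.
\end{enumerate}
The words $T(U_1)$ and $T(U_2)$ begin with the same variable, and deleting it gives $(U_1',U_2')$. Each old boundary that lies strictly beyond the deleted variable survives as a boundary of $(U_1',U_2')$. A \emph{step}, called a coherent extended Nielsen transformation in~\cite{pb}, passes to any coherent $(U_1',U_2',<')$ in which the surviving boundaries keep their order. We drop $Y$ from the set of variables in case~I when $Y\ne X$. All other variables are kept, even if they no longer occur.

A \emph{run} is a sequence of steps, and it is \emph{complete} if it ends with both sides empty. The \emph{substitution} of a finite run is the composite $\sigma$ of the substitutions of its steps. If the run ends at $(U_1',U_2',<')$, then by induction
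\begin{equation}\label{eq-prefix}
\sigma(U_1)=wU_1' \quad\text{and}\quad \sigma(U_2)=wU_2'
\end{equation}
for a word $w$ whose length is at least the number of steps. An equation is \emph{terminating} if it has no infinite run. This is the strong termination of~\cite{pb}.

From now on, $E=(U_1,U_2,<)$ is a coherent extended word equation with nonempty sides, and $\X$ is the set of variables occurring in it. Put $n=|\X|$, and let $N=|U_1|+|U_2|$ be the \emph{size} of $E$. Let $C$ be the set of positive real vectors that induce $<$. It is a nonempty convex open subset of
\[
V=\{L\in\mathbb{R}^\X \mid L(a)=L(b)\text{ whenever }a\approx b\},
\]
and its closure is
\[
\Cb=\{L\in\mathbb{R}^\X \mid L(a)\le L(b)\text{ whenever }a\lesssim b\}.
\]
Put $M=\Cb\cap\mathbb{Z}^\X$, $r=\dim V$, and $c=n-r$. Thus $c$ is the number of independent length equations imposed by the ties, and $c\le1$ if $E$ is staggered. An \emph{extreme vector} is the smallest nonzero integer vector on an extreme ray of $\Cb$. The rational cone $\Cb$ consists of nonnegative vectors, so the extreme vectors generate it.

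\section{Orbits and threads}\label{sec-orbits}

Let $L\in M$. Its \emph{cells} are the integers in $[0,L(U_1))$, and the instance $(i,j)$ occupies the cells in $[L(i,j-1),L(i,j))$. The \emph{offset} of such a cell $p$ in the instance is $p-L(i,j-1)$.

\begin{definition}
Two cells are \emph{linked} if they have the same offset in two instances of the same variable. The \emph{orbits} of $L$ are the classes of the equivalence relation generated by links, and $\phi(L)$ is their number. A \emph{thread} is a vector $v\in M$ with $\phi(v)=1$.
\end{definition}

A solution with lengths $L$ is the same thing as a labeling of the cells that is constant on orbits. Hence $\phi(L)$ is the largest number of distinct letters in such a solution. For a positive integer $k$ and $0\le i<k$, the cell $kp+i$ of $kL$ is linked to exactly the cells $kp'+i$ with $p'$ linked to $p$. Therefore $\phi(kL)=k\phi(L)$.

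The \emph{profile} of an orbit $O$ is the vector whose $X$-coordinate is the number of cells of $O$ in any one instance of $X$.

\begin{lemma}\label{lem-profile}
The profile $v$ of an orbit $O$ of $L\in M$ is a thread, and $v(U_1)=|O|$.
\end{lemma}
\begin{proof}
For every boundary $a$, we have $v(a)=|O\cap[0,L(a))|$. Thus $v\in M$ and $v(U_1)=|O|$. The increasing bijection from $O$ to the cells of $v$ preserves links, so $v$ has one orbit.
\end{proof}

\begin{lemma}\label{lem-runs}
If $\sigma$ is the substitution of a complete run and $\ell$ is a positive vector on its final variables, then $\ell\circ\sigma\in C$. Every integer vector in $C$ arises in this way with $\ell$ integral. Every finite run extends to a complete run.
\end{lemma}
\begin{proof}
Consider a step with substitution $T$ that deletes the variable $Z$, and let $L'$ induce the new order. Under $L'\circ T$, each surviving boundary lies at its $L'$-position plus $L'(Z)$. The remaining boundaries, other than the left ends, lie at $L'(Z)$. Hence $L'\circ T$ induces the old order, and the first claim follows by induction.

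Conversely, let a positive integer vector $L$ induce the old order. Then $L=L'\circ T$ for a positive integer vector $L'$, obtained by restriction in case~I and by one subtraction in the other cases. The order induced by $L'$ gives a step, and $L'(U_1')<L(U_1)$. Repeating this produces a complete run. The construction applies to any coherent equation, in particular to the last equation of a finite run.
\end{proof}

We call the run constructed in this proof the \emph{run of $L$}. Given a complete run with substitution $\sigma:\X^*\to\Y^*$ and a variable $Y\in\Y$, let $v_Y(X)$ be the number of occurrences of $Y$ in $\sigma(X)$. Then
\[
\ell\circ\sigma=\sum_{Y\in\Y}\ell(Y)\,v_Y .
\]
Let $C_\sigma$ be the closed cone generated by the vectors $v_Y$. By Lemma~\ref{lem-runs}, $C_\sigma\subseteq\Cb$.

\begin{lemma}\label{lem-complete}
Let $\sigma:\X^*\to\Y^*$ be the substitution of a complete run.
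\begin{enumerate}[label=(\alph*)]
\item The run has at most $\sum_Y v_Y(U_1)$ steps.
\item The vectors $v_Y$ are linearly independent, and the integer points of $C_\sigma$ are the vectors $\ell\circ\sigma$ with $\ell$ nonnegative and integral.
\item Such a vector has $\ell(Y)$ orbits of profile $v_Y$ for each $Y$, and no other orbits.
\item Each $Y\in\Y$ ends some word $\sigma(X)$ and begins some word $\sigma(X')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~(a) follows from~\eqref{eq-prefix}. Part~(b) holds because each map $L'\mapsto L'\circ T$ has an integral linear left inverse. Also, $\sigma(Y)$ ends with $Y$ for every $Y\in\Y$, because the substitution of each step has this property.

For~(c), let $S$ be a solution with lengths $\ell\circ\sigma$, and let $T$ be the substitution of the first step. The lengths force $S(U_{1,1})=S(U_{2,1})$ in case~I, and they force the appropriate prefix relation in cases~II and~III. So $S=S'\circ T$, where $S'$ solves the next equation. By induction, the solutions with lengths $\ell\circ\sigma$ are exactly the maps $S_0\circ\sigma$, where $S_0$ is any homomorphism on $\Y^*$ with lengths $\ell$. Choose $S_0$ with all its letters distinct. Then the orbits correspond to these letters, and a letter of $S_0(Y)$ occurs $v_Y(X)$ times in $S_0(\sigma(X))$.

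It remains to prove the second half of~(d). Suppose that $Y$ begins no $\sigma(X)$. By~(c) with $\ell$ identically $1$, the positions of $Y$ in $w=\sigma(U_1)=\sigma(U_2)$ form one orbit. None has offset $0$ in an instance, so whenever two of them are linked, their predecessors are linked too. Thus all are preceded by the same variable $Z$, and the leftmost one shows that $Z\ne Y$.

In each $\sigma(X)$, delete the $Z$ before each $Y$, and then delete all variables other than $Y$ and $Z$. The result is a solution, since both sides are obtained from $w$ by these deletions. It has lengths $v_Z$. It uses $Y$, and it uses $Z$ because $\sigma(Z)$ ends with $Z$. This contradicts $\phi(v_Z)=1$, which holds by~(c).
\end{proof}

\begin{definition}
A complete run is \emph{full} if $|\Y|=r$, that is, if $C_\sigma$ spans $V$.
\end{definition}

\begin{lemma}\label{lem-finite}
The following are equivalent: (i) $E$ is terminating; (ii) there are finitely many threads; (iii) the orbits of the integer vectors in $C$ have bounded size. When they hold, $\Cb$ is the union of the cones $C_\sigma$ of the full runs.
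\end{lemma}
\begin{proof}
Assume~(i). By K\H{o}nig's lemma, there are finitely many complete runs. Their cones are closed and cover the rational points of $C$, so they cover $\Cb$. The cones of runs that are not full are nowhere dense in $V$ and can be omitted. By Lemma~\ref{lem-complete}, the only threads in $C_\sigma$ are the vectors $v_Y$, which gives~(ii).

Lemma~\ref{lem-profile} shows that~(ii) implies~(iii). Finally, assume~(iii), with bound $b$. For any complete run, $\sum_Yv_Y$ lies in $C$ and has orbits of sizes $v_Y(U_1)$. So the run has at most $nb$ steps. Since every finite run extends to a complete one, (i) follows.
\end{proof}

\section{The potential}\label{sec-potential}

The function $\phi$ is linear on the integer points of each cone $C_\sigma$. We now show that the linear functions belonging to full runs are pieces of a single concave function.

Let $H$ be the group of linear forms on $V$ generated by the coordinate forms $L\mapsto L(X)$. Let $R=\mathbb{C}[H]$ be its group algebra, with basis $\{t^h\mid h\in H\}$. Since $H$ is free abelian of finite rank, $R$ is a ring of Laurent polynomials. In particular, it is a domain whose units are the nonzero multiples of monomials. For nonzero $f\in R$ and $L\in V$, let $\lo_L(f)$ and $\hi_L(f)$ be the least and greatest values of $h(L)$ over the monomials $t^h$ of $f$. Both are additive on products.

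Suppose that each variable of an alphabet has a \emph{weight} in $H$, and write $h(w)$ for the total weight of a word $w$. Define a row vector $D(w)$, indexed by the alphabet, by
\[
D(w)_Y=\sum_{w=w'Yw''}t^{h(w')}.
\]
For a weight-preserving substitution $\sigma$, let $J_\sigma$ be the matrix whose row $X$ is $D(\sigma(X))$. The identity $D(ww')=D(w)+t^{h(w)}D(w')$ gives the chain rule
\begin{equation}\label{eq-chain}
D(\sigma(w))=D(w)J_\sigma .
\end{equation}

Give each $X\in\X$ its coordinate form as weight. Choose $c$ ties whose length equations are independent. Each tie determines prefixes $P$ of $U_1$ and $Q$ of $U_2$. Let $A$ be the $c\times n$ matrix with rows $D(P)-D(Q)$. Setting every $t^h$ to $1$ recovers the length equations, so $A$ has rank $c$.

Now consider a full run with substitution $\sigma$. Every $L\in V$ is uniquely of the form $\ell\circ\sigma$. At any stage of the run, give the variable $Z$ the weight $L\mapsto\ell(\sigma'(Z))$, where $\sigma'$ is the substitution of the rest of the run. At the start, these are the coordinate forms. Every step preserves weights. Each new weight is an old weight or a difference of two, so all weights lie in $H$. Thus $J_\sigma$ is an $n\times r$ matrix over $R$.

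\begin{lemma}\label{lem-jacobian}
If $\sigma$ and $\tau$ are the substitutions of full runs, then $J_\sigma$ has a left inverse over $R$, we have $AJ_\sigma=0$, and $J_\tau=J_\sigma G$ for some $G\in\mathrm{GL}_r(R)$.
\end{lemma}
\begin{proof}
By~\eqref{eq-chain}, $J_\sigma$ is the product of the matrices $J_T$ of the steps. In case~I, the rows of $J_T$ include those of an identity matrix. In the other cases, $J_T$ is square and its determinant is a monomial. So $J_\sigma$ has a left inverse.

For a tie with prefixes $P$ and $Q$, the words $\sigma(P)$ and $\sigma(Q)$ are prefixes of $\sigma(U_1)=\sigma(U_2)$. They have the same length by Lemma~\ref{lem-runs}, so they are equal. Thus $AJ_\sigma=0$ by~\eqref{eq-chain}.

Over the fraction field of $R$, the kernel of $A$ has dimension $r$, so the columns of $J_\sigma$ form a basis of it. Hence $J_\tau=J_\sigma G$ for a matrix $G$ over that field. Multiplying by the left inverse of $J_\sigma$ shows that $G$ has entries in $R$. By symmetry, so does $G^{-1}$.
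\end{proof}

\begin{definition}
Suppose that $E$ has a full run, with matrix $J=J_\sigma$. For $I\subseteq\X$ with $|I|=r$, let $J_I$ be the minor of $J$ on the rows $I$, and put $L(I)=\sum_{X\in I}L(X)$. The \emph{potential} of $E$ is the function on $V$ given by
\begin{equation}\label{eq-potential}
\Psi(L)=\min_I\,\lo_L(J_I)+\min_I\,\bigl(L(I)-\hi_L(J_I)\bigr),
\end{equation}
where both minima range over the nonzero minors.
\end{definition}

Being a minimum of finitely many linear forms, $\Psi$ is continuous, concave, and superadditive. It does not depend on the run. Indeed, by Lemma~\ref{lem-jacobian}, changing the run multiplies all the minors by one unit $at^h$. This adds $h(L)$ to the first minimum and subtracts $h(L)$ from the second.

\begin{lemma}\label{lem-equal}
If $\sigma$ is the substitution of a full run and $\ell\ge0$, then $\Psi(\ell\circ\sigma)=\sum_Y\ell(Y)$.
\end{lemma}
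\begin{proof}
By continuity, we may assume that $\ell$ is positive. Put $L=\ell\circ\sigma$, and compute $\Psi$ from $J=J_\sigma$. Call $h(L)$ the degree of $t^h$. A factorization $\sigma(X)=w'Yw''$ contributes to the $(X,Y)$ entry a monomial of degree $\ell(w')\ge0$, with equality only if $w'$ is empty. Hence $\lo_L(J_I)\ge0$ for every nonzero minor. By Lemma~\ref{lem-complete}(d), we can choose $I$ so that each $Y$ begins exactly one $\sigma(X)$ with $X\in I$. The terms of degree zero in these rows form a permutation matrix. So the first minimum in~\eqref{eq-potential} is $0$.

Next, multiply each row $X$ by $t^{-h(X)}$ and each column $Y$ by $t^{h(Y)}$, using the initial and final weights respectively. The same factorization now contributes a monomial of degree $-\ell(w'')$. Repeating the argument with last variables in place of first variables gives
\[
\max_I\Bigl(\hi_L(J_I)-L(I)+\sum_Y\ell(Y)\Bigr)=0 .
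\]
So the second minimum is $\sum_Y\ell(Y)$.
\end{proof}

Outside the cones of full runs, the potential is still a lower bound. The proof uses a minimal basis in the sense of Forney~\cite{forney}.

\begin{lemma}\label{lem-lower}
If $E$ has a full run, then $\phi(L)\ge\Psi(L)$ for every $L\in M$.
\end{lemma}
\begin{proof}
Substituting $x^{h(L)}$ for $t^h$ turns $J$ into a matrix $\bar J$ over $\mathbb{C}[x,x^{-1}]$, which still has a left inverse. Let $W$ be its column space over $\mathbb{C}(x)$. By~\eqref{eq-chain}, we have $D(U_1)J=D(U_2)J$. So every $p\in W$ satisfies
\[
\sum_j x^{L(1,j-1)}\,p_{U_{1,j}}=\sum_j x^{L(2,j-1)}\,p_{U_{2,j}} .
\]
If each $p_X$ is a polynomial of degree less than $L(X)$, this says that the coefficient sequences form a solution with lengths $L$ over the alphabet $\mathbb{C}$. Such solutions form a vector space of dimension $\phi(L)$. It therefore suffices to find at least $\Psi(L)$ such vectors $p$ that are independent over $\mathbb{C}$.

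For a nonzero polynomial vector $p$, put $d(p)=\min_X(L(X)-\deg p_X)$, where $\deg0=-\infty$. This is an integer bounded above by $\max_XL(X)$. Choose a basis $p^1,\dots,p^r$ of $W$ consisting of polynomial vectors so that the sum of the numbers $d_k=d(p^k)$ is maximal. Let $B$ be the matrix with these columns.

For every $a\in\mathbb{C}$, the matrix $B(a)$ has rank $r$. Otherwise, some nontrivial combination $\sum_k\gamma_kp^k$ is divisible by $x-a$. Choose $j$ with $\gamma_j\ne0$ and $d_j$ least. Replacing $p^j$ by the quotient increases the sum, a contradiction. Likewise, the matrix whose $(X,k)$ entry is the coefficient of $x^{L(X)-d_k}$ in $p^k_X$ has rank $r$. Otherwise, take a dependence $(\gamma_k)$ among its columns and choose $j$ as before. Replacing $p^j$ by $\sum_k\gamma_kx^{d_k-d_j}p^k$ again increases the sum.

Writing $\ord$ for the least exponent of $x$, these two facts give
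\begin{equation}\label{eq-minimal}
\min_I\,\ord B_I+\min_I\,\bigl(L(I)-\deg B_I\bigr)=0+\sum_kd_k .
\end{equation}
Since $B$ and $\bar J$ have the same column space, there is $f\in\mathbb{C}(x)$ with $B_I=f\bar J_I$ for all $I$. Both matrices have rank $r$ at every $a\ne0$, so $f$ has no zero or pole there and is a multiple of a power of $x$. Hence~\eqref{eq-minimal} also holds with $\bar J$ in place of $B$. Whenever $\bar J_I\ne0$, we have $\ord\bar J_I\ge\lo_L(J_I)$ and $\deg\bar J_I\le\hi_L(J_I)$. Thus $\sum_kd_k\ge\Psi(L)$, and the vectors $x^sp^k$ with $0\le s<d_k$ are as required.
\end{proof}

\section{A necessary and sufficient condition for termination}

Combining the last two sections gives our structural result.

\begin{theorem}\label{thm-concave}
For a coherent extended word equation $E$ with nonempty sides, the following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item $E$ is terminating.
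\item $\phi(L+L')\ge\phi(L)+\phi(L')$ for all $L,L'\in M$.
\item Every thread lies in the convex hull of $0$ and the extreme vectors.
\item $E$ has a full run, and $\Psi$ is positive on $\Cb\setminus\{0\}$.
\end{enumerate}
When these conditions hold, $\phi=\Psi$ on $M$.
\end{theorem}
\begin{proof}
Assume~(1). By Lemma~\ref{lem-finite}, the cones of full runs cover $\Cb$. Lemmas~\ref{lem-complete} and~\ref{lem-equal} then show that $\Psi$ is positive on $\Cb\setminus\{0\}$ and equals $\phi$ on $M$. This gives~(2) and~(4).

Assume~(2), and let $v$ be a thread. For some positive integer $k$, we can write $kv=\sum_ek_ee$, where $e$ ranges over the extreme vectors and the $k_e$ are nonnegative integers. Then
\[
k=\phi(kv)\ge\sum_ek_e\phi(e)\ge\sum_ek_e,
\]
which gives~(3).

Under~(3), there are finitely many threads. The same holds under~(4), because Lemma~\ref{lem-lower} places all threads in the bounded set $\{L\in\Cb\mid\Psi(L)\le1\}$. In both cases, (1) follows from Lemma~\ref{lem-finite}.
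\end{proof}

\begin{example}
Take $(XXY,YZZ)$ with $Y$ shorter than $X$. This equation appears in~\cite[Figure~9]{pb} as a terminating equation with a cyclic cut graph. Here $\Cb$ is given by $0\le L(Y)\le L(X)=L(Z)$, and $\phi(L)=L(X)$ is additive.

Now take $(XY,ZX)$ with $Z$ shorter than $X$. It has a full run with $\sigma(X)=YZY$, $\sigma(Y)=ZY$, and $\sigma(Z)=YZ$. In terms of the initial weights, the minors are $1$, $t^{h(X)}$, and $t^{h(Y)}-1$, and $\Psi(L)=L(Y)$ on $\Cb$. The potential vanishes at the extreme vector $(1,0,0)$, so the equation is not terminating.
\end{example}

\section{The length of a terminating run}

This section answers the question from the introduction.

\begin{theorem}\label{thm-length}
There is an absolute constant $\kappa$ such that every run of a terminating coherent extended word equation of size $N$ has at most $\kappa N\cdot4^{N/5}$ steps. For every $N\ge10$ divisible by $5$, some terminating equation of size $N$ has a run of at least $\frac{3}{20}N\cdot4^{N/5}$ steps. This equation can be taken to be staggered, with an acyclic cut graph.
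\end{theorem}

\subsection{The upper bound}

By Theorem~\ref{thm-concave}, it is enough to bound the extreme vectors. The constant $4^{1/5}$ arises because the equation $X=YYYY$ multiplies a length by four using five symbols. We show that every other use of symbols is strictly less efficient. We need an inequality of Schinzel~\cite{schinzel}.

\begin{lemma}\label{lem-schinzel}
Suppose that row $i$ of a square real matrix $B$ is $u_i-w_i$, where $u_i$ and $w_i$ are nonnegative vectors whose coordinate sums are at most $a_i$. Then $|\det B|\le\prod_ia_i$.
\end{lemma}
\begin{proof}
Row $i$ is $a_i$ times a convex combination of vectors with at most one entry $1$, at most one entry $-1$, and all other entries $0$. A square matrix with such rows has determinant $0$ or $\pm1$. Now expand by multilinearity.
\end{proof}

\begin{lemma}\label{lem-extreme}
There is an absolute constant $\kappa$ such that every extreme vector $e$ satisfies $\max_Xe(X)\le4^{N/5}$ and $e(U_1)\le\kappa\cdot4^{N/5}$.
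\end{lemma}
\begin{proof}
Delete the variables on which $e$ vanishes, and split the equation wherever $e$ places a boundary of each side at the same position. We obtain \emph{blocks} $(P,Q)$ of nonempty words, of total size at most $N$, with $e(P)=e(Q)$. Suppose that $L$ vanishes on the deleted variables and satisfies $L(P)=L(Q)$ for all blocks. Then $L(a)=L(b)$ whenever $e(a)=e(b)$, so $e\pm\epsilon L\in\Cb$ for small $\epsilon>0$. Since $e$ is extreme, $L$ is a multiple of $e$. Thus the block equations determine $e$ up to scale. This remains true after we identify variables that have the same value under $e$, as we now do.

Call a block \emph{pure} if one side is a variable $X$ and the other is $Y^4$ for a variable $Y$. Since the variables have distinct values, these pairs $(X,Y)$ arrange them into disjoint \emph{chains}, possibly singletons, along which the values grow by factors of $4$. Let there be $s$ chains and $k$ distinct pairs. Select one pure block for each pair, and put $d=N-5k$. The unselected blocks have total size at most $d$.

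Express each variable as $4^{-i}$ times the top of its chain, for the appropriate $i\ge0$. The pure blocks become trivial. The impure blocks give a system of rank $s-1$ in the $s$ tops. Let $B$ consist of $s-1$ independent rows of this system, and note that $s-1\le d/2$.

If we multiply the column of each chain by the ratio of its top to its bottom, we obtain an integer matrix. The product of these ratios is $4^k$. The kernel of the new matrix is spanned by the vector of bottom values, whose entries have greatest common divisor $1$. By Cramer's rule, each bottom value is at most the absolute value of the minor that omits its column. Hence
\begin{equation}\label{eq-cramer}
\max_Xe(X)\le4^k\,|\det B'|
\end{equation}
for some matrix $B'$ obtained by deleting one column of $B$. (An empty determinant is $1$.)

Consider a row of $B'$ coming from a block whose sides have $p$ and $q$ symbols, where $1\le p\le q$, and put $m=p+q$. The row is $u-w$, where $u$ and $w$ are nonnegative with coordinate sums at most $p$ and $q$. Its factor in Lemma~\ref{lem-schinzel} is at most $m-1$. Its Euclidean norm is at most $\eta(m)$, where
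\[
\eta(m)=\sqrt{(m-1)^2+1}\quad(m\ne5),\qquad \eta(5)=\sqrt{14}.
\]
Indeed, the squared norm is at most $\|u\|_2^2+\|w\|_2^2\le p^2+q^2$, which suffices unless $(p,q)=(1,4)$. In that case, impurity implies that every entry of $w$ is at most $3+\frac14$, so $\|w\|_2^2\le13$.

A weighted geometric mean of Lemma~\ref{lem-schinzel} and Hadamard's inequality now bounds $|\det B'|$ by the product over its rows of
\[
g(m)=(m-1)^{9/10}\,\eta(m)^{1/10}.
\]
Put $\beta=1.318$, so that $\beta<4^{1/5}$. We have
\[
g(2)<1.04<\beta^2,\quad g(3)<2.03<\beta^3,\quad g(4)<3.016<\beta^4,\quad g(5)<3.974<\beta^5 .
\]
For $m\ge6$, we have $g(m)\le\eta(m)\le\beta^m$, since $\eta(6)<5.1<\beta^6$ and $\eta(m+1)\le1.2\,\eta(m)$. Thus~\eqref{eq-cramer} gives
\[
\max_Xe(X)\le4^k\beta^d=\rho^d\cdot4^{N/5},\qquad\text{where }\rho=\beta/4^{1/5}<1 .
\]

Finally, $e(U_1)$ is the sum of the lengths of the blocks. The selected blocks of one chain contribute at most $\frac43\max_Xe(X)$, and the unselected blocks together contribute at most $\frac d2\max_Xe(X)$. Since $s\le1+d/2$, we get $e(U_1)\le2(d+1)\rho^d\cdot4^{N/5}$. Take $\kappa=\sup_{d\ge0}2(d+1)\rho^d$.
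\end{proof}

\subsection{The lower bound}

Concatenating the equations $X_i=X_{i-1}^4$ gives only $O(4^{N/5})$ steps. We gain a factor of order $N$ by slightly misaligning them. For $k\ge2$, let $E_k$ be the equation
\[
(X_1X_2\cdots X_k,\ X_0^4X_1^4\cdots X_{k-1}^4),
\]
of size $5k$, with the order induced by
\[
L(X_0)=k,\qquad L(X_i)=4^{i-1}(4k-1)\ \ (1\le i<k),\qquad L(X_k)=4^{k-1}(4k-1)+1 .
\]
Then $L(1,i)=L(2,4i)-1$ for $1\le i<k$. All lengths exceed $1$, so $E_k$ is staggered.

The cut graph of a staggered equation has an edge from an instance $a$ to an instance $b$ when $a$ overlaps an instance $a'\ne b$ on the opposite side that has the same variable as $b$. By~\cite[Theorem~6.1]{pb}, a coherent equation with an acyclic cut graph is terminating.

\begin{lemma}\label{lem-example}
The cut graph of $E_k$ is acyclic, and the run of $L$ has at least $L(X_k)$ steps.
\end{lemma}
\begin{proof}
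An instance of $X_i$ in $U_2$ can overlap only $X_{i+1}$ and $X_{i+2}$, and no variable occurs twice in $U_1$. So edges that start in $U_2$ stay in $U_2$ and raise the index. An instance of $X_i$ in $U_1$ can overlap only $X_{i-1}$ and $X_{i-2}$, so edges that start in $U_1$ lower the index. Hence there is no cycle.

At a given moment in the run of $L$, let $\sigma$ be the substitution so far, let $\ell$ be the current lengths, and let $w$ be as in~\eqref{eq-prefix}. Say that a word $u$ in the original variables \emph{breaks} at $p$ if $\sigma(u)$ has a prefix of $\ell$-length $p$. Breaks persist, and each step advances $\ell(w)$ to the next break of $U_1$ or $U_2$. So there is a moment at which $\ell(w)=L(1,k-1)$. At that moment, $U_1$ and $U_2$ have the same breaks up to $L(1,k-1)$.

Let $1\le i<k$ and $0\le q\le k-2$. If $X_i$ breaks at distance $q$ from its right end, then comparing the instances $(1,i)$ and $(2,4i)$ shows that $X_{i-1}$ breaks at distance $q+1$ from its right end. Starting with $q=0$, we find that $X_0$ breaks at distance $i$ from its right end. Since $L(X_0)=k$, it breaks at every integer position.

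If $X_0,\dots,X_{i-1}$ break at every position and $i<k$, then so does $X_i$, because $L(1,i)<L(2,4i)$. By induction, $U_2$ breaks at every position. Each remaining step therefore advances $\ell(w)$ by exactly $1$, and $L(X_k)$ steps remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-length}]
If $E$ is terminating, then every thread $v$ satisfies $v(U_1)\le\kappa\cdot4^{N/5}$ by Theorem~\ref{thm-concave} and Lemma~\ref{lem-extreme}. Any run extends to a complete run. Its vectors $v_Y$ are threads, and there are at most $N$ of them, so Lemma~\ref{lem-complete}(a) gives the upper bound. The lower bound follows from Lemma~\ref{lem-example}, since $L(X_k)\ge3k\cdot4^{k-1}=\frac3{20}N\cdot4^{N/5}$ for $N=5k$.
\end{proof}

\section{The complexity of termination}

Although runs can be exponentially long, one need not follow them to decide termination. We prove two theorems.

\begin{theorem}\label{thm-conp}
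Deciding whether a coherent extended word equation is terminating is coNP-complete.
\end{theorem}

\begin{theorem}\label{thm-poly}
Termination of a coherent extended word equation of size $N$ whose ties impose $c$ independent length equations can be decided in time $N^{O(c+1)}$. In particular, it can be decided in polynomial time for staggered equations.
\end{theorem}

Both use the orbit counting algorithm of Agol, Hass, and Thurston~\cite[Theorem~12 and Section~6]{aht}. Its input is an interval of integers, a list of translations between subintervals, and nonnegative integer weight vectors on the points, specified by the subintervals on which they are constant. All numbers are written in binary. In polynomial time, it finds the number of orbits and the total weights that occur among them.

We apply it to the cells of a vector $L\in M$ and the translations between instances of the same variable. Fix one instance of each variable, and let the $X$-coordinate of a cell's weight indicate whether it lies in the fixed instance of $X$. We obtain $\phi(L)$ and the set of profiles of the orbits of $L$ in polynomial time.

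\subsection{Membership in coNP}

Put $b=N\cdot2^N$. By Theorem~\ref{thm-concave} and Lemma~\ref{lem-extreme}, a thread $v$ with $v(U_1)>b$ proves that $E$ is not terminating. Such a certificate can be checked in time polynomial in $N$ and its bit length. It remains to find a short one.

\begin{lemma}\label{lem-certificate}
If $E$ is not terminating, then there is a thread $v$ with $v(U_1)>b$ whose entries have $O(N^2)$ bits.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-finite}, some $L_0\in M$ has an orbit with more than $b$ cells. Choose distinct cells $p_0,\dots,p_b$ in it so that each $p_s$ with $s\ge1$ is linked to an earlier cell $p_{s'}$. We define linear forms $f_s$ in the unknowns $z\in\mathbb{R}$ and $L\in\mathbb{R}^\X$. Put $f_0=z$. If the link goes from $p_{s'}$ in the instance $(i,j)$ to $p_s$ in the instance $(i',j')$, put
\[
f_s=f_{s'}-L(i,j-1)+L(i',j'-1),
\]
and impose the constraint $L(i,j-1)\le f_{s'}\le L(i,j)-1$. Also impose $L\in\Cb$, and impose $f_s+1\le f_{s''}$ whenever $p_s<p_{s''}$.

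This system has the solution $(p_0,L_0)$. It has $n+1$ unknowns and integer coefficients of magnitude $O(bN)$. A minimal face of its solution set is an affine space defined by at most $n+1$ of the constraints. So Cramer's rule gives a rational solution whose numerators and common denominator have $O(N^2)$ bits. Scaling by a positive integer preserves all the constraints, so there is an integer solution $(z,L)$ with entries of that size.

For this solution, $f_0,\dots,f_b$ are distinct cells in one orbit of $L$. The profile of that orbit is bounded by $L$, and it is the desired thread by Lemma~\ref{lem-profile}.
\end{proof}

\subsection{Hardness}

The reduction is built from a switch. If $Q$ is a prefix of both $PW$ and $PW'$, then $W$ and $W'$ must agree in their first $|Q|-|P|$ letters when $|Q|>|P|$, and they are unconstrained otherwise. We arrange switches around a cycle and use length comparisons to forbid certain pairs from being active together. This is in the spirit of the problem of finding a path that avoids forbidden pairs~\cite{gmo}.

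Let $\Phi$ be a 3-CNF formula with $m\ge2$ clauses. Index its literal occurrences by pairs $\alpha=(j,i)$ with $1\le j\le m$ and $1\le i\le3$. Write $\alpha\prec\beta$ if $\alpha$ precedes $\beta$ lexicographically or if their literals are complementary. Complementary occurrences are thus related in both directions. Consider the following system, in which each $*$ is a fresh variable and the indices of the variables $K_j$ are read modulo $m$:
\begin{align}
&Z=P_\alpha\,{*},\qquad Z=Q_\alpha\,{*} &&\text{for all }\alpha,\label{sys-line}\\
&P_\beta=Q_\alpha\,{*} &&\text{for }\alpha\prec\beta,\label{sys-order}\\
&G_\alpha=P_\alpha W_\alpha,\quad G_\alpha=Q_\alpha\,{*},\quad G'_\alpha=P_\alpha W'_\alpha,\quad G'_\alpha=Q_\alpha\,{*} &&\text{for all }\alpha,\label{sys-switch}\\
&K_j={*}\,W_{j,1}W_{j,2}W_{j,3}\,{*},\qquad K_{j+1}={*}\,W'_{j,1}W'_{j,2}W'_{j,3}\,{*} &&\text{for all }j.\label{sys-clause}
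\end{align}
Its length equations have a positive solution. Give each $Q_\alpha,W_\alpha,W'_\alpha$ length $1$, each $P_\alpha$ length $2$, each of $Z,G_\alpha,G'_\alpha$ length $3$, and each $K_j$ length $5$, and let the stars take up the slack.

Concatenate the left sides to form $U_1$, and the right sides, in the same order, to form $U_2$. Each left side is a single variable, so all positive solutions of the length equations induce the same order. Call the resulting coherent extended word equation $E_\Phi$. Its cone $C$ consists of exactly these positive solutions. For lengths in $C$, solving $(U_1,U_2)$ is the same as solving the system.

\begin{lemma}\label{lem-sat}
If $\Phi$ is satisfiable, then $E_\Phi$ is not terminating.
\end{lemma}
\begin{proof}
Fix a satisfying assignment, choose one true occurrence in each clause, and let $q$ be a positive integer. For the chosen occurrence $\alpha$ in clause $j$, put
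\[
L(P_\alpha)=j(q+1),\qquad L(Q_\alpha)=j(q+1)+q,\qquad L(W_\alpha)=L(W'_\alpha)=q+1 .
\]
For every other $\alpha$, put $L(P_\alpha)=(m+1)(q+1)$ and $L(Q_\alpha)=L(W_\alpha)=L(W'_\alpha)=1$. No two chosen literals are complementary, so $L(Q_\alpha)<L(P_\beta)$ whenever $\alpha\prec\beta$. With $L(Z)=(m+1)(q+1)+1$, the remaining lengths in~\eqref{sys-line}--\eqref{sys-switch} are determined and positive.

Put $L(K_j)=q+8$. Choose positive lengths for the stars in~\eqref{sys-clause} so that the chosen variable starts at offset $3$ in each equation, with one exception: the chosen $W'_\alpha$ of clause $m$ starts at offset $4$ in $K_1$. We now have an integer vector $L\in C$.

Take the solution with lengths $L$ that gives different letters to different orbits. By~\eqref{sys-switch}, each chosen pair $W_\alpha,W'_\alpha$ agrees in its first $q$ letters. Going once around the clauses, we find that the letters of $K_1$ at offsets $3+s$ and $4+s$ agree for $0\le s<q$. So some orbit has more than $q$ cells. Since $q$ is arbitrary, Lemma~\ref{lem-finite} applies.
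\end{proof}

\begin{lemma}\label{lem-unsat}
If $\Phi$ is unsatisfiable, then $E_\Phi$ is terminating.
\end{lemma}
\begin{proof}
Let $L\in C$ be integral. Let $I_\alpha$ be the set of integers in $[L(P_\alpha),L(Q_\alpha))$, and call $\alpha$ \emph{active} if $I_\alpha$ is nonempty. By~\eqref{sys-order}, the sets $I_\alpha$ are disjoint, and two complementary occurrences cannot both be active. So the active literals can be made true simultaneously, and some clause $j_0$ has no active occurrence. By~\eqref{sys-switch}, both $L(W_\alpha)$ and $L(W'_\alpha)$ exceed $|I_\alpha|$.

We construct a solution with lengths $L$. Fill $K_{j_0+1}$ with distinct letters. For $j=j_0+1,\dots,j_0+m-1$ in turn, read modulo $m$, the word $K_j$ determines the words $W_\alpha$ of clause $j$. Let $W'_\alpha$ consist of the first $|I_\alpha|$ letters of $W_\alpha$ followed by new letters, and complete $K_{j+1}$ with new letters. For clause $j_0$, read the words $W_\alpha$ from $K_{j_0}$ and the words $W'_\alpha$ from $K_{j_0+1}$. No $K_j$ contains a repeated letter, and every pair $W_\alpha,W'_\alpha$ has a common prefix of length $|I_\alpha|$.

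Place this prefix at the offsets $I_\alpha$ of $Z$, and fill the rest of $Z$ with new letters. Let $P_\alpha$ and $Q_\alpha$ be the prefixes of $Z$ with the prescribed lengths. Then $Q_\alpha$ is a prefix of both $P_\alpha W_\alpha$ and $P_\alpha W'_\alpha$, so the remaining variables can be assigned to satisfy the system.

Each letter occurs at most $3m$ times in $Z$, and at most $3m+1$ times in the word assigned to any variable. Solutions are constant on orbits, so every orbit has at most $(3m+1)N$ cells. By Lemma~\ref{lem-finite}, $E_\Phi$ is terminating.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-conp}]
Coherence can be checked by linear programming. Lemma~\ref{lem-certificate} and orbit counting place non-termination in NP. The equation $E_\Phi$ can be constructed in polynomial time, so Lemmas~\ref{lem-sat} and~\ref{lem-unsat} show that non-termination is NP-hard.
\end{proof}

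\subsection{Equations with few ties}

To prove Theorem~\ref{thm-poly}, we test condition~(4) of Theorem~\ref{thm-concave}. The matrix $J$ may be too large to write down. We instead use $A$ to divide $\Cb$ into pieces on which $\Psi$ must be linear, and then recover each linear function from the orbits of one vector.

For $|I|=r$, let $A^I$ be the minor of $A$ obtained by deleting the columns in $I$. Define $\Theta$ by formula~\eqref{eq-potential} with $A^I$ in place of $J_I$. Each row of $A$ has at most $N$ terms in all, so expanding all these minors produces at most $N^c$ terms. We can therefore write $\Theta$ as a minimum of at most $N^{2c}$ linear forms in time $N^{O(c+1)}$. For each such form $\theta$, consider the polyhedral cone
\[
\{L\in\Cb\mid\Theta(L)=\theta(L)\}.
\]
Call it a \emph{piece} if it has dimension $r$. The pieces cover $\Cb$.

\begin{lemma}\label{lem-pieces}
If $E$ has a full run, then $\Psi$ is linear on each piece.
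\end{lemma}
\begin{proof}
Over the fraction field of $R$, the columns of $J$ form a basis of the kernel of $A$. By the duality between the Pl\"ucker coordinates of a subspace and those of its annihilator, there is a nonzero $\Delta$ in that field with $A^I=\pm\Delta J_I$ for all $I$. Since $J$ has a left inverse, the Cauchy--Binet formula expresses $1$ as an $R$-linear combination of the $J_I$. Hence $\Delta\in R$, and
\[
\Psi(L)=\Theta(L)+\hi_L(\Delta)-\lo_L(\Delta).
\]
On a piece, the right side is convex. Since $\Psi$ is also concave and vanishes at $0$, it is linear there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-poly}]
By linear programming, find the pieces, and in each piece find linearly independent integer vectors $L_1,\dots,L_r$. Put
\[
\gamma=n!\,2^{nN},\qquad q=1+\gamma\max_i\|L_i\|_1,\qquad L=\sum_{i=1}^rq^iL_i .
\]
The vector $L$ lies in the interior of the piece relative to $V$, and hence in $C$. Compute the profiles of its orbits. By Lemma~\ref{lem-complete}, they are the independent vectors $v_Y$ of the run of $L$.

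If there are fewer than $r$ profiles, we report that $E$ is not terminating. To justify this, suppose that $E$ is terminating. By Theorem~\ref{thm-concave} and Lemma~\ref{lem-extreme}, the profiles have entries at most $2^N$. They span a proper subspace of $V$ containing $L$. By Cramer's rule, some linear form $g$ with integer coefficients of magnitude at most $\gamma$ vanishes on that subspace but not on $V$. Then $\sum_iq^ig(L_i)=0$, so the first nonzero $g(L_i)$ is divisible by $q$. This contradicts $|g(L_i)|<q$.

Otherwise, the run of $L$ is full, and $L$ is interior to its cone. Let $\lambda$ be the linear form on $V$ that takes the value $1$ at each profile. By Lemma~\ref{lem-equal}, $\Psi=\lambda$ near $L$. By Lemma~\ref{lem-pieces}, $\Psi=\lambda$ on the whole piece. A linear program now decides whether $\Psi$ is positive at every point of the piece with coordinate sum $1$.

By Theorem~\ref{thm-concave}, $E$ is terminating exactly when every piece passes both tests. The total time is $N^{O(c+1)}$.
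\end{proof}

\section{Future directions}

Theorem~\ref{thm-poly} leaves open whether termination can be decided in time $f(c)\cdot N^{O(1)}$ for some function $f$. There is also a version of our main question for the weak termination of~\cite{pb}, under which runs may be infinite but only finitely many equations are reachable. A weakly terminating equation can have infinitely many threads, so our argument does not apply to it.

\begin{question}
How large can an equation reachable from a weakly terminating equation of size $N$ be?
\end{question}

\begin{thebibliography}{99}

\bibitem{aht} I. Agol, J. Hass, and W. Thurston, \emph{The computational complexity of knot genus and spanning area}, Trans. Amer. Math. Soc. \textbf{358} (2006), 3821--3850. arXiv:math/0205057.

\bibitem{forney} G. D. Forney, Jr., \emph{Minimal bases of rational vector spaces, with applications to multivariable linear systems}, SIAM J. Control \textbf{13} (1975), 493--520.

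\bibitem{fox} R. H. Fox, \emph{Free differential calculus. I}, Ann. of Math. \textbf{57} (1953), 547--560.

\bibitem{gmo} H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil, \emph{On two problems in the generation of program test paths}, IEEE Trans. Software Eng. \textbf{2} (1976), 227--231.

\bibitem{gambhir} S. Gambhir, \emph{Satisfiability of word equations with length constraints is undecidable}, arXiv:2612.13897, 2026.

\bibitem{hz} \v{S}. Holub and J. \v{Z}emli\v{c}ka, \emph{Algebraic properties of word equations}, J. Algebra \textbf{434} (2015), 283--301. arXiv:1403.1951.

\bibitem{kp} A. Ko\'scielski and L. Pacholski, \emph{Complexity of Makanin's algorithm}, J. ACM \textbf{43} (1996), 670--684.

\bibitem{lothaire} M. Lothaire, \emph{Combinatorics on words}, Addison-Wesley, 1983.

\bibitem{makanin} G. S. Makanin, \emph{The problem of solvability of equations in a free semigroup}, Mat. Sb. \textbf{103} (1977), 147--236.

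\bibitem{mcmullen} C. T. McMullen, \emph{The Alexander polynomial of a 3-manifold and the Thurston norm on cohomology}, Ann. Sci. \'Ecole Norm. Sup. \textbf{35} (2002), 153--171.

\bibitem{pb} B. Przybocki and C. Barrett, \emph{The termination of Nielsen transformations applied to word equations with length constraints}, arXiv:2501.11789, 2025.

\bibitem{saarela} A. Saarela, \emph{Systems of word equations, polynomials and linear algebra: a new approach}, European J. Combin. \textbf{47} (2015), 1--14. arXiv:1401.7498.

\bibitem{schinzel} A. Schinzel, \emph{An inequality for determinants with real entries}, Colloq. Math. \textbf{38} (1978), 319--321.

\bibitem{yonemoto} Y. Yonemoto, \emph{Quadratic word equations with a linear side: polynomial Nielsen graph diameter and NP-completeness}, arXiv:2609.21785, 2026.

\end{thebibliography}

\end{document}
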